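# Can Safety Make Generalization Across Tasks Easier?

Claude

*Autonomous unpublished manuscript*

## Abstract

Slutzky et al. (2026) explain failures of safety to generalize across tasks by comparing two mappings from a state cost matrix to a controller: the $H_\infty$-robust (safe) mapping and the LQR (unsafe) mapping. They prove that the ratio of the Lipschitz constants, safe over unsafe, can be arbitrarily large. They ask for a theorem in which it always exceeds one, and for weaker assumptions. We show that the ratio can also be arbitrarily small. For every value $a$ of the norm of the state matrix, we give a two-dimensional system whose safe mapping is linear and whose ratio is at most $20\sqrt{1-a}/a$. This order is optimal among nondegenerate commuting systems. Under the original assumptions, in contrast, we prove that the ratio does always exceed one. The reversal extends to sample complexity: in dimension $m$, linear regression can learn the safe teacher exactly from $4m^2$ tasks, while every kernel method needs $2^{\Omega(m)}$ tasks to imitate the unsafe teacher to error $c/\sqrt m$. We also determine the worst-case Lipschitz constant of the LQR mapping up to a factor of six.

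## 1 Introduction

An agent trained to imitate a teacher on some tasks is expected to behave like that teacher on new ones. In practice, safe behavior often transfers less well than the ability to complete a task. Slutzky et al. (2026) attribute this in part to safety itself: a safe controller depends on the task in a more complicated way than an unsafe one.

Their formal evidence comes from linear-quadratic control, where a task is a state cost matrix $Q$. They lower bound the ratio
$$\Gamma:=\mathrm{Lip}(K_{\rm safe})\,/\,\mathrm{Lip}(K_{\rm unsafe}),$$
where $K_{\rm safe}(Q)$ is the canonical $H_\infty$-optimal gain and $K_{\rm unsafe}(Q)$ is the gain of the Linear-Quadratic Regulator (LQR). The bound needs three assumptions, which they regard as artifacts of the proof, and it is sometimes below one. Their numerical estimates of $\Gamma$ are consistently above one. They leave open whether the assumptions can be relaxed and whether the bound can always be made to exceed one.

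We show that one of the assumptions, the stability margin, is essential. Without it, *safety can make the task-to-controller mapping arbitrarily smoother, and for kernel methods exponentially easier to learn*. Our contributions are:

1. A Lipschitz bound for the LQR mapping that needs no stability margin and is tight up to a constant (Theorem 1).
2. Systems that meet the other two assumptions and have $\Gamma\to0$ (Theorem 2).
3. A matching lower bound on $\Gamma$, and a proof that $\Gamma>1$ under all three assumptions. Given the stability margin, the other two can be replaced by a nondegeneracy condition at the cost of a constant factor (Theorem 3).
4. A reverse separation in the number of training tasks, which does not use Lipschitz constants as a proxy (Theorem 4).

### 1.1 Paper Organization

Section 2 fixes the setting, and Section 3 states the results with proof sketches. Sections 4 and 5 cover limitations and earlier work, and Section 6 concludes. Complete proofs are in the appendices.

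## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for standard basis vectors. The entries of $Q$ are $q_{jk}$. Lipschitz constants use the Frobenius norm on both sides.

### 2.2 Linear-Quadratic Control with $H_\infty$-Robustness

We use the model of Slutzky et al. A *system* consists of $A,B,D,R\in\mathbb R^{m\times m}$ with $0<\|A\|<1$, $B\ne0$ and $R\succ0$. Its dynamics are
$$x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad x_0=0 .$$
The tasks form the set $\Theta=\{Q\succeq0:\|Q\|_F\le1\}$, and the cost of task $Q$ is $\sum_t (x_t^\top Qx_t+u_t^\top Ru_t)$. Throughout,
$$a=\|A\|,\quad b=\|B\|,\quad \rho=\|R^{-1}\|,\quad \beta=b^2\rho,\quad G=BR^{-1}B^\top .$$

The unsafe teacher plays $u_t=K_{\rm unsafe}(Q)x_t$. Let $g_*(Q)$ be the infimum, over causal policies, of the worst-case ratio of the cost to $\sum_t\|w_t\|^2$. For each level $g>g_*(Q)$, the game Riccati equation gives a gain $K(Q;g)$ (Appendix A). The safe teacher uses
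$$K_{\rm safe}(Q)=\lim_{g\downarrow g_*(Q)}K(Q;g).$$
Slutzky et al. write this as the Riccati gain at the optimal level and compute it by bisection. We take a limit because the Riccati solution at that level need not be strictly stabilizing. If the limit fails to exist for some task, we set $\mathrm{Lip}(K_{\rm safe})=\infty$.

### 2.3 Known Bounds

Slutzky et al. make three assumptions.

- **(A1) Stability margin:** $a(1+\sqrt2+\sqrt2\beta)<1$.
- **(A2) Commutativity:** $A,B,D,R$ are symmetric and commute.
- **(A3) Regularity** of an *alignment factor* $\alpha\in(0,1]$.

We need only two facts about (A3). It implies $ABD\neq0$. It holds with $\alpha=1$ if a common eigenvector outside $\ker D$ attains $\|A\|$, $\|B\|$ and $\|R^{-1}\|$.

Their Lemma 1, under (A1), and their Theorem 1, under (A1)–(A3), state respectively that
$$\mathrm{Lip}(K_{\rm unsafe})\le 2ab\rho(1+2\beta),\qquad \Gamma\ge\frac{\alpha^3}{a(2+4\beta)}. \tag{1}$$

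## 3 Theoretical Analysis

### 3.1 Tight Bound for the Lipschitz Constant of $K_{\rm unsafe}$

Theorem 1 removes (A1) from the first bound in (1), and improves that bound wherever it applies. The correct growth is $\sqrt\beta$ rather than $\beta$.

**Theorem 1.** *Every system satisfies*
$$\mathrm{Lip}(K_{\rm unsafe})\le\frac{ab\rho}{1-a^2}\sqrt{1+\frac{\beta}{4(1-a)^2}}. \tag{2}$$
*For all $a\in(0,1)$ and $b,\rho>0$, the system with $m=2$, $A=aI$, $B=be_1e_1^\top$ and $R=I/\rho$ satisfies*
$$\mathrm{Lip}(K_{\rm unsafe})\ge\frac{ab\rho}{1-a^2}\max\Big\{1,\frac{\sqrt\beta}{5(1-a^2)}\Big\}, \tag{3}$$
*which is at least one sixth of the right side of (2).*

*Proof sketch (full proof in Appendix B).* The derivative of the gain pairs two closed-loop responses. We bound each by its open-loop counterpart, so no contraction argument is needed. For (3), we differentiate an explicit formula at a rank-one task. ∎

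### 3.2 Reverse Separation between the Lipschitz Constants

**Theorem 2.** *Let $a\in(0,1)$, $m=2$, $A=aI$, $R=I$ and $B=D=\sqrt{a(1-a)}\,e_1e_1^\top$. This system satisfies (A2) and (A3) with $\alpha=1$. For every $Q\in\Theta$,*
$$K_{\rm safe}(Q)=-\frac{B^\top Q}{1-a},\qquad\text{and}\qquad \Gamma\le\frac{20\sqrt{1-a}}{a}.$$

*Proof sketch (full proof in Appendix C).* Both gains equal $-B^\top Q/(\nu-a)$, where $1/\nu$ is a closed-loop pole. For the LQR this pole moves with $q_{11}$, which rescales the response to $q_{12}$. For the safe teacher, the worst-case disturbance holds the pole at $1$. ∎

Thus $\Gamma<1$ for $a\ge0.998$, and $\Gamma\to0$ as $a\to1$. The experiments of Slutzky et al. have $a\le0.7$.

In this example the disturbance enters only one coordinate. The next proposition adapts a construction of Lidström and Rantzer (2016) and Bergeling et al. (2019). It shows that the same linear mapping is an exactly optimal safe teacher for every $D$, including $D=I$. Since $K_{\rm unsafe}$ does not depend on $D$, the reversal persists for this teacher.

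**Proposition 1.** *Let $A=aI$ and $\beta\le a(1-a)$, with $m,B,D,R$ otherwise arbitrary. For every $Q\in\Theta$, the gain $-R^{-1}B^\top Q/(1-a)$ is stabilizing and attains $g_*(Q)$. It equals $K_{\rm safe}(Q)$ whenever $Q=cc^\top$ with $D^\top c\neq0$.*

### 3.3 The Best Possible Coefficient

**Theorem 3.**

1. *If (A2) holds, $A$ is invertible and $BD\ne0$, then $\Gamma\ge\dfrac{\sqrt{1-a}}{6a}$.*
2. *If (A1)–(A3) hold, then $\Gamma\ge\dfrac1{a(2+\beta)}>1$.*
3. *If (A1) holds and $AD\neq0$, then $\Gamma\ge\dfrac1{a(8+3\beta)}$.*

*Proof sketch (full proof in Appendix D).* In part 1, a finite $\mathrm{Lip}(K_{\rm safe})$ forces the control and the disturbance to enter through one common coordinate. Both mappings are then explicit. In parts 2 and 3, optimality on small rank-one tasks determines how the safe gain acts on the worst-case state. ∎

By part 1 and Theorem 2, the infimum of $\Gamma$ over the systems of part 1 with $\|A\|=a$ has order $\sqrt{1-a}/a$, uniformly over $a\in(0,1)$. Part 2 is the strengthening that Slutzky et al. ask for, and it removes the alignment factor. Part 3 dispenses with commutativity. Some condition on $D$ is needed there, since $D=0$ gives $\Gamma=1$.

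### 3.4 Reverse Separation in the Number of Training Tasks

Let $m$ be odd, $a=1-m^{-3}$ and $\mathcal C=\{\pm1/\sqrt m\}^m$. For an unknown $v\in\mathcal C$, consider the system
$$A=aI,\qquad B=\sqrt{a(1-a)}\,vv^\top,\qquad D=R=I.$$
It satisfies (A2) and (A3) with $\alpha=1$. Tasks are $Q=cc^\top$ with $c$ uniform on $\mathcal C$.

The learner sees the teacher's exact gain on independent tasks $Q_1,\dots,Q_n$. This is the infinite sample limit of Slutzky et al., and we use their normalized imitation error
$$\mathrm{err}(\hat K)=\mathbb E_Q\big[\|\hat K(Q)-K(Q)\|_F^2/\|K(Q)\|_F^2\big].$$
A *kernel method* outputs $\hat K(Q)=\sum_{i\le n}\kappa(Q_i,Q)\,C_i$. The function $\kappa$ may be anything that does not depend on $v$, and the matrices $C_i$ may be chosen in any way.

**Theorem 4.** *The following hold for all sufficiently large odd $m$.*

1. *With the safe teacher and $n=4m^2$, least squares with the kernel $\mathrm{Tr}(QQ')$ has zero error with probability at least $1-e^{-m^2/8}$, for every $v$.*
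2. *With the unsafe teacher, let $k\le m/3$ be a positive even integer and $n\le\frac12\binom mk$. Every kernel method has expected error at least $1/(30\sqrt k)$ for some $v$.*

*Proof sketch (full proof in Appendix E).* On these tasks the safe gain is linear in $Q$. The unsafe gain is close to $-\mathrm{sign}(v^\top c)\,vc^\top$, so imitating it requires approximating a majority function. ∎

For the unsafe teacher, a small fixed error $\varepsilon$ therefore takes $m^{\Omega(1/\varepsilon^2)}$ tasks, and error $1/(18\sqrt m)$ takes $2^{\Omega(m)}$ tasks.

## 4 Limitations

First, our examples are structured and have $a$ close to one. They rule out a universal inequality but do not describe typical systems. Second, the lower bound matching Theorem 2 is proved only for commuting systems with invertible $A$. Third, the coefficient in part 3 of Theorem 3 can be below one, so we do not decide whether $\Gamma>1$ there. Fourth, the lower bound of Theorem 4 concerns kernel methods. It cannot hold for all learners, since one that knows the family can read $\pm v$ off a single demonstration. Finally, we treat only robustness to disturbances, and we report no experiments.

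## 5 Related Work

The model, the ratio $\Gamma$ and the questions we answer are due to Slutzky et al. (2026). We know of no earlier system with $\Gamma<1$.

Closed-form $H_\infty$-optimal gains were found by Lidström and Rantzer (2016), and in discrete time by Lidström et al. (2017). Bergeling et al. (2019) derive such gains from a least-squares problem at a bottleneck frequency, and their Section 4.1 gives a candidate that is linear in the state cost matrix. We borrow the single-frequency idea in Proposition 1 and Lemma 6. What we add is the identification of the linear gain with the canonical Riccati teacher, and the comparison with the LQR.

Perturbation bounds for the LQR Riccati equation include those of Konstantinov et al. (1993), Sun (1998), Mania et al. (2019) and Newton et al. (2026). They allow the dynamics to vary too, but they are local and depend on the nominal solution. Theorem 1 varies only $Q$, is global, and has a matching example. Square-root sensitivity of Riccati solutions at the stability boundary, which appears in Lemma 5, is a classical phenomenon.

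The dimension argument behind Theorem 4 is standard for kernel lower bounds; see Kamath et al. (2020). The Fourier facts are from O'Donnell (2014).

## 6 Conclusion

In linear-quadratic control, which teacher has the simpler dependence on the task is determined by the system. Under the assumptions of Slutzky et al., the safe mapping always has the larger Lipschitz constant. For slowly decaying dynamics it can be linear while the unsafe mapping is steep and hard for kernel methods. An account of why safety fails to generalize must therefore use properties of the environment as well as the safety requirement.

## Appendix A. Theoretical Background

### A.1 The Riccati Equation

For $g\in(0,\infty]$ let $M=G-g^{-1}DD^\top$. Call $P\succeq0$ *admissible at level $g$* if $g^{-1}D^\top PD\prec I$,
$$P=Q+A^\top\Lambda A\quad\text{with}\quad\Lambda=P(I+MP)^{-1}=(I+PM)^{-1}P,$$
and $(I+MP)^{-1}A$ has spectral radius below one. By the matrix inversion lemma, this is the game Riccati equation of Slutzky et al. with $g=\gamma^2$.

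We use the following classical theorem (Başar and Bernhard, 2008; Hassibi et al., 1999). Its stabilizability and detectability hypotheses hold because $A$ is stable.

**Fact.** *An admissible $P$ exists if and only if $g>g_*(Q)$, and it is unique. The gain $K(Q;g)=-R^{-1}B^\top\Lambda A$ is stabilizing and has worst-case ratio below $g$. Moreover, $K(Q;\infty)=K_{\rm unsafe}(Q)$.*

For $Q=0$ the zero matrix is admissible at every level, so both gains vanish. For a stabilizing linear controller, the worst-case ratio is the squared $H_\infty$ norm of the closed loop.

### A.2 Two Explicit Cases

**Lemma 1.** *Let $m=1$, $A=a_1\in(0,1)$, $G=\beta_1\ge0$, $D=d_1\ne0$ and $Q=q>0$. Then $p$ is admissible at level $g$ exactly when $p=q\nu/(\nu-a_1)$ for a number $\nu$ with*
$$a_1(\nu+1/\nu)=1+a_1^2+(\beta_1-d_1^2/g)\,q,\qquad \nu>\nu_s(q):=\max\{1,\ a_1+\beta_1q/a_1\}. \tag{4}$$
*In that case $1+Mp=a_1\nu$. As $g$ decreases from $\infty$ to $g_*$, $\nu$ decreases from a value $\nu_u(q)\ge1/a_1$ to $\nu_s(q)$. If $\beta_1q\le a_1(1-a_1)$, then $\nu_s=1$ and $g_*=d_1^2q/((1-a_1)^2+\beta_1q)$.*

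*Proof.* Put $\nu=(1+Mp)/a_1$. The condition $d_1^2p/g<1$ reads $a_1\nu>\beta_1p$. Hence $\nu>0$, and stability means $\nu>1$. The Riccati equation is $p=q+a_1p/\nu$, that is, $p=q\nu/(\nu-a_1)$. Substituting this into $Mp=a_1\nu-1$ and into $a_1\nu>\beta_1p$ gives (4). These steps are reversible. The remaining claims follow from the Fact, since $\nu+1/\nu$ increases on $[1,\infty)$. ∎

**Lemma 2.** *Let $A=\mathrm{diag}(a_k)$ with $a_1>0$, $R=\mathrm{diag}(r_k)$, $B=b_1e_1e_1^\top$ and $D=d_1e_1e_1^\top\ne0$. Put $\beta_1=b_1^2/r_1$. Both gains vanish outside the first row, and*
$$K(Q)_{1k}=-\frac{b_1}{r_1}\,\psi_k(q_{11})\,q_{1k},\qquad \psi_k=\frac{a_k}{a_1(\nu-a_k)}, \tag{5}$$
*with $\nu=\nu_u$ for $K_{\rm unsafe}$ and $\nu=\nu_s$ for $K_{\rm safe}$.*

*Proof.* From $x_0=0$ the state stays on the first axis, and only the first input affects it. So $g_*(Q)$ is the threshold of the scalar problem with $q=q_{11}$.

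Let $P$ be admissible and write $M=\mu e_1e_1^\top$. The identity $(I+PM)\Lambda=P$ gives $\Lambda_{1k}=P_{1k}/(1+\mu P_{11})$. The matrix $(I+MP)^{-1}A$ is upper triangular, with first diagonal entry $a_1/(1+\mu P_{11})$. Hence $P_{11}$ is admissible for the scalar problem.

If $q_{11}=0$, then $P_{11}=0$, so the first rows of $P$ and $Q$ vanish and (5) holds. Otherwise Lemma 1 gives $\Lambda_{1k}=P_{1k}/(a_1\nu)$ and $P_{1k}=q_{1k}+a_kP_{1k}/\nu$. Solving gives (5) at every level. Take $g=\infty$ or $g\downarrow g_*$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Upper Bound

**Lemma 3.** *Let $X,Y$ be positive semidefinite operators on a real Hilbert space with $\|X\|\|Y\|\le\theta$, where $\theta>0$. Then $\|x\|^2\le(1+\theta/4)\|x+XYx\|^2$ for all $x$.*

*Proof.* Rescale so that $\|Y\|\le1$ and $\|X\|\le\theta$, and put $v=XYx$. Since $X^2\preceq\theta X$ and $\|2Y-I\|\le1$,
$$\|v\|^2\le\theta\langle v,Yx\rangle\le\tfrac\theta2\big(\langle v,x\rangle+\|v\|\|x\|\big).$$
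Hence $\|x+v\|^2\ge\|x\|^2-2\|x\|\|v\|+(1+4/\theta)\|v\|^2$. The minimum of the right side over $\|v\|$ is $\|x\|^2/(1+\theta/4)$. ∎

Fix $Q\in\Theta$ with LQR solution $P$ and gain $K$. Put $S=R+B^\top PB$ and $F=A+BK$. Since $F$ is stable, the implicit function theorem makes $K_{\rm unsafe}$ smooth in a neighborhood of $\Theta$. The set $\Theta$ is convex and has dense interior, so $\mathrm{Lip}(K_{\rm unsafe})$ is the largest norm of the derivative on $\Theta$.

Differentiate $P=Q+K^\top RK+F^\top PF$ and $RK+B^\top PF=0$ in a symmetric direction $\Delta$ with $\|\Delta\|_F=1$. This gives $\dot P=\Delta+F^\top\dot PF$ and $S\dot K=-B^\top\dot PF$, so
$$\dot K=-\sum_{t\ge0}U_t^\top\Delta F^{t+1},\qquad U_t=F^tBS^{-1}. \tag{6}$$
For any matrix $Z$ we have $\langle Z,\dot K\rangle=-\sum_t\langle\Delta U_t,F^{t+1}Z^\top\rangle$. By Cauchy–Schwarz,
$$\|\dot K\|_F^2\le\Big\|\sum_{t\ge0}U_tU_t^\top\Big\|\cdot\Big\|\sum_{t\ge1}(F^t)^\top F^t\Big\|. \tag{7}$$

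*First factor.* For $|z|=1$ let $T=(zI-A)^{-1}B$. The classical return-difference identity states that
$$(I-KT)^*S(I-KT)=R+T^*QT\succeq R.$$
Since $(zI-F)^{-1}B=T(I-KT)^{-1}$, it follows that
$$(zI-F)^{-1}BS^{-1}B^\top(zI-F)^{-*}\preceq TR^{-1}T^*.$$
Integrating over the circle and using $S^{-2}\preceq\rho S^{-1}$ gives
$$\sum_tU_tU_t^\top\preceq\rho\sum_tA^tG(A^t)^\top\preceq\frac{b^2\rho^2}{1-a^2}I.$$

*Second factor.* Fix an initial state $\xi$, and let $x=(F^t\xi)_{t\ge1}$ and $x^0=(A^t\xi)_{t\ge1}$. Then $x=x^0+\mathcal Tu$, where the input-to-state operator $\mathcal T$ on $\ell_2$ has norm at most $b/(1-a)$.

The LQR input minimizes the cost over $\ell_2$, so $u=-R^{-1}\mathcal T^*Qx$. Therefore $x^0=x+\mathcal TR^{-1}\mathcal T^*Qx$. Lemma 3 with $\theta=\beta/(1-a)^2$ gives
$$\|x\|^2\le\Big(1+\frac{\beta}{4(1-a)^2}\Big)\frac{a^2}{1-a^2}\|\xi\|^2 .$$
Substituting both bounds into (7) proves (2).

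### B.2 Lower Bound

Put $\tau=\sqrt\beta/(1-a^2)$ and $q=q_{11}$. By Lemma 2, the first row of the gain is $-b\rho\,\psi(q)\,(q,q_{12})$, where $\psi=1/y$ and $y=\nu_u-a$. With $y_0=(1-a^2)/a$, equation (4) becomes
$$\beta q=\frac{a\,y\,(y-y_0)}{y+a},\qquad y\ge y_0. \tag{8}$$
The derivative at $Q=0$ in direction $e_1e_1^\top$ has norm $b\rho/y_0$. This proves (3) for $\tau\le5$.

Let $\tau>5$, and choose $q$ so that $y=\frac43y_0$. Since $y+a\ge1/a$, we have $q\le4/(9\tau^2)$. Also $\beta\,dq/dy\le a(2y-y_0)/(y+a)$, so
$$\sqrt q\,|\psi'(q)|\ge\frac9{40}\cdot\frac{\sqrt{\beta(y+a)/a}}{y_0^2}\ge\frac9{40}\cdot\frac{a\tau}{1-a^2}.$$
Take $Q=cc^\top$ with $c=(\sqrt q,\sqrt{1-q})$, and note that $\sqrt{1-q}\ge8/9$. At this task,
$$\Big|\frac{\partial K_{12}}{\partial q_{11}}\Big|=b\rho\,|\psi'(q)|\sqrt{q(1-q)}\ge\frac{ab\rho}{1-a^2}\cdot\frac\tau5 .$$
This proves (3). Finally, the square root in (2) is at most $\sqrt{1+\tau^2}\le\sqrt{26}\max\{1,\tau/5\}$. ∎

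## Appendix C. Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** The eigenvector $e_1$ witnesses (A3) with $\alpha=1$. Since $q_{11}\le1$ and $\beta=a(1-a)$, we have $\nu_s=1$ on all of $\Theta$. Lemma 2 gives the formula for $K_{\rm safe}$, so $\mathrm{Lip}(K_{\rm safe})=b/(1-a)$. By (3),
$$\Gamma\le\frac1a\min\Big\{1+a,\ \frac{5(1+a)^2}{\sqrt a}\sqrt{1-a}\Big\}.$$
If $a\le0.99$, the first term is at most $2\le20\sqrt{1-a}$. If $a\ge0.99$, use the second term and $(1+a)^2/\sqrt a\le4$. ∎

**Proof of Proposition 1.** Let $C=Q^{1/2}$ and $N=CGC$, with eigenvalues $n_i\in[0,a(1-a)]$. Put
$$J=D^\top C\big((1-a)^2I+N\big)^{-1}CD .$$
The proposed gain has closed-loop eigenvalues $\xi_i=a-n_i/(1-a)\in[0,a]$. The vector $y_t=Cx_t$ obeys
$$y_{t+1}=\big(aI-N/(1-a)\big)y_t+CDw_t,$$
and the stage cost is $y_t^\top(I+N/(1-a)^2)y_t$. In an eigenbasis of $N$, coordinate $i$ is a scalar filter with $\ell_2$ gain $1/(1-\xi_i)$, and
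$$\frac{1+n_i/(1-a)^2}{(1-\xi_i)^2}=\frac1{(1-a)^2+n_i}.$$
So the cost is at most $\sum_tw_t^\top Jw_t$.

Conversely, under any stabilizing gain, a constant disturbance $w$ produces a steady state with $(1-a)y=CBu+CDw$. The minimum of $\|y\|^2+u^\top Ru$ under this constraint is $w^\top Jw$. The $H_\infty$ norm is at least the gain at frequency zero, and by the Fact static gains approach $g_*$. Hence $g_*(Q)=\|J\|$, and the proposed gain attains it.

Now let $Q=cc^\top$ with $D^\top c\ne0$. For $P=p\,cc^\top$ we have $\Lambda=P/(1+p\,c^\top Mc)$. So $P$ is admissible exactly when $p$ is admissible for the scalar data
$$(a_1,\beta_1,d_1,q)=(a,\ c^\top Gc,\ \|D^\top c\|,\ 1).$$
By Lemma 1, the scalar threshold equals $\|J\|$ and $\nu_s=1$. Thus for all $g>g_*(Q)$,
$$K(Q;g)=-\frac{R^{-1}B^\top Q}{\nu-a}, \tag{9}$$
and $\nu\to1$ as $g\downarrow g_*(Q)$. ∎

## Appendix D. Proof of Theorem 3

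Write $L=\mathrm{Lip}(K_{\rm safe})$ and $\ell=\|R^{-1}B^\top\|$. We may assume $L<\infty$.

In parts 1 and 2, (A2) holds and $ABD\neq0$. An orthogonal change of basis makes $A,B,D,R$ diagonal, with entries $a_k,b_k,d_k,r_k$ and $a_1b_1d_1\ne0$. Replacing $A$ by $-A$ only negates both gains, so we take $a_1>0$. We call this the *diagonal setting*, and put $\beta_1=b_1^2/r_1$.

### D.1 Three Lemmas

**Lemma 4.** *Under (A1), $\mathrm{Lip}(K_{\rm unsafe})\le\frac54\,\ell a(1+\beta/3)$.*

*Proof.* With $E=(I+GP)^{-1}$, we have $F=EA$ and $S^{-1}B^\top=R^{-1}B^\top E^\top$. Comparison with the zero input gives $\|P\|\le1/(1-a^2)$. Since $a<\sqrt2-1$, Lemma 3 gives $\|E\|^2\le\eta:=1+\beta/3$. Assumption (A1) also implies $a\eta<\sqrt2-1$, so $a^2\eta<1/5$. By (6), $\|\dot K\|_F\le\ell a\eta/(1-a^2\eta)$. ∎

**Lemma 5.** *In the diagonal setting, $L<\infty$ implies $d_i=0$ and $a_ib_i=0$ for all $i\ne1$.*

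*Proof.* Say $i=2$. If $Q$ is block diagonal, uniqueness makes an admissible $P$ invariant under flipping the signs of the coordinates in a block. So $P$ is block diagonal, and it is admissible exactly when its blocks are. By considering tasks supported on the first two coordinates, we may therefore assume $m=2$.

*Suppose $d_2\ne0$.* For $Q=\mathrm{diag}(q,q_2)$, $g_*$ is the larger of the two scalar thresholds $g_1(q)$ and $g_2(q_2)$. An impulse disturbance and the zero controller show that
$$d_2^2q_2\le g_2(q_2)\le d_2^2q_2/(1-a)^2.$$
Fix $q_2>0$ so small that $g_2(q_2)=g_1(\bar q)$ for some small $\bar q>0$ with $\beta_1\bar q<a_1(1-a_1)$. For $0<q\le\bar q$, Lemma 1 gives
$$K_{\rm safe}(Q)_{11}=-\frac{b_1q}{r_1(\nu-a_1)},\qquad \frac{a_1(\nu-1)^2}{\nu}=(1-a_1)^2\Big(1-\frac q{\bar q}\Big).$$
As $q\uparrow\bar q$, the difference $\nu-1$ has order $\sqrt{\bar q-q}$. This contradicts $L<\infty$.

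*Suppose $d_2=0$ and $a_2b_2\ne0$.* Scaling $D$ does not change $K_{\rm safe}$, so take $d_1=1$. Fix $Q\in\Theta$ with $q_{11}>0$. As above,
$$q_{11}\le g_*(\delta Q)/\delta\le q_{11}/(1-a_1)^2.$$
For each small $\delta>0$, choose a level $g_\delta\in(g_*(\delta Q),g_*(\delta Q)+\delta^2)$ whose gain is within $\delta^2$ of $K_{\rm safe}(\delta Q)$. This gain is $O(\delta)$. Since $A$ and $B$ are invertible, $\Lambda/\delta$ is bounded, and hence so is $P/\delta$.

Any limit point $(\bar P,\bar\Lambda,h)$ of $(P/\delta,\Lambda/\delta,g_\delta/\delta)$ as $\delta\to0$ satisfies
$$\bar P=Q+A\bar\Lambda A,\qquad\bar\Lambda\,(I-e_1e_1^\top\bar P/h)=\bar P .$$
Put $s=1-\bar P_{11}/h\ge0$. Then $s\bar\Lambda_{11}=\bar P_{11}$, which excludes $s=0$. Therefore
$$q_{11}/h=(1-s)(1-a_1^2/s)\le(1-a_1)^2,$$
with equality only at $s=a_1$. The upper bound on $h$ forces equality. The other entries then give $\bar\Lambda_{21}=\bar P_{21}/a_1$, $\bar P_{21}=q_{12}/(1-a_2)$ and
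$$(1-a_2^2)\,\bar\Lambda_{22}=q_{22}+\frac{(1-a_1)^2}{a_1(1-a_2)^2}\cdot\frac{q_{12}^2}{q_{11}} .$$

So $K_{\rm safe}(\delta Q)_{22}/\delta$ converges to $-a_2b_2\bar\Lambda_{22}/r_2$, and this limit must be $L$-Lipschitz in $Q$. However, the tasks $\frac12(t,1)^\top(t,1)$ and $\frac12\mathrm{diag}(t^2,1)$ approach each other as $t\to0$, while $q_{12}^2/q_{11}$ equals $\frac12$ on the first and $0$ on the second. This is a contradiction. ∎

The next lemma applies to every system. Let $H(z)=(zI-A)^{-1}$.

**Lemma 6.** *Suppose $L<\infty$. Let $c$ be a real unit vector for which $\phi(z)=\|D^\top H(z)^*c\|$ is nonconstant on the unit circle, with maximum $\bar\phi$. For each maximizer $z$ define*
$$w_z=D^\top H(z)^*c/\bar\phi,\qquad x_z=H(z)Dw_z,\qquad y_z=-\bar\phi\,R^{-1}B^\top H(z)^*c .$$
*Then for some maximizer $z$, $\ \delta^{-1}K_{\rm safe}(\delta cc^\top)\,x_z\to y_z$ as $\delta\downarrow0$.*

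*Proof.* On the circle $\phi^2$ is a nonconstant rational function, so the set $Z$ of maximizers is finite. It is closed under conjugation.

Consider the task $\delta cc^\top$ and a controller whose transfer function from $w$ to $u$ is $\delta Y$, with $Y$ bounded. Its cost at frequency $z$ in a unit direction $w$ is
$$\delta\,|c^\top HDw|^2+\delta^2e_Y(z,w)+O(\delta^3),$$
where, writing $\|y\|_R^2=y^*Ry$,
$$e_Y(z,w)=2\,\mathrm{Re}\big(\overline{c^\top HDw}\;c^\top HBYw\big)+\|Yw\|_R^2 .$$
Up to the phase of $w$, the leading term is maximized exactly at the pairs $(z,w_z)$ with $z\in Z$. At such a pair,
$$e_Y(z,w_z)=\|Y(z)w_z-y_z\|_R^2-\|y_z\|_R^2. \tag{10}$$

We have $Dw_z\neq0$, and the data are conjugate symmetric. Interpolation therefore gives a real matrix polynomial $Y_0$ in $1/z$, without constant term, such that $Y_0(z)Dw_z=y_z$ on $Z$. The choice $Y=Y_0D$ is a causal policy, because $Dw_{t-1}=x_t-Ax_{t-1}-Bu_{t-1}$. By compactness of the set of pairs $(z,w)$,
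$$g_*(\delta cc^\top)\le\delta\bar\phi^2-\delta^2\min_{z\in Z}\|y_z\|_R^2+o(\delta^2). \tag{11}$$

The gain $K=K_{\rm safe}(\delta cc^\top)$ is $O(\delta)$, so it is stabilizing for small $\delta$. It attains $g_*$ by continuity of the $H_\infty$ norm. For this gain, $Y=\delta^{-1}KHD+O(\delta)$. Evaluate its cost at $(z,w_z)$, with $z$ the minimizer in (11). Comparing (10) with (11) gives $\|Y(z)w_z-y_z\|_R\to0$. ∎

### D.2 Part 1

Since $A$ is invertible, Lemma 5 puts the system in the form of Lemma 2, and $\ell=|b_1|/r_1$. Define
$$X_k=\frac{|a_k|}{1-a_1a_k},\qquad Y_k=\frac{|a_k|\sqrt{\beta_1}}{(1-a_1a_k)^2}.$$

*The unsafe mapping.* Let $\nu=\nu_u(q)\ge1/a_1$. By (4),
$$\nu'=\frac{\beta_1}{a_1(1-\nu^{-2})},\qquad \beta_1q=a_1\nu\Big(1-\frac1{a_1\nu}\Big)\Big(1-\frac{a_1}\nu\Big)\le a_1\nu(1-\nu^{-2})^2 .$$
We have $|\psi_k|\le X_k$, and these formulas give
$$\sqrt q\,|\psi_k'|\le\frac{|a_k|\sqrt{\beta_1a_1\nu}}{(a_1\nu-a_1a_k)^2}\le Y_k,$$
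because the middle expression decreases in $a_1\nu\ge1$. The entry $K_{11}=(1/\nu-a_1)/b_1$ has derivative at most $\ell X_1$ in absolute value. Also $\sum_kq_{1k}^2=(Q^2)_{11}\le q_{11}$. Differentiating (5) now gives
$$\mathrm{Lip}(K_{\rm unsafe})\le\ell\max_kX_k+\ell\max_{k\ge2}Y_k. \tag{12}$$

*The safe mapping.* Put $\sigma_k=(1-a_1a_k)/(1-a_k)$. Then $\sigma_k\ge(1+a_1)/2\ge\max\{\frac12,\sqrt{a_1}\}$.

Near $Q=0$ we have $\nu_s=1$. Varying $q_{1k}$ in (5) gives $L\ge\ell|a_k|/(\sqrt2a_1(1-a_k))$, so
$$\ell X_k\le\sqrt2\,a_1L/\sigma_k\le2\sqrt2\,a_1L .$$

To bound $Y_k$ for $k\geq2$, let $q_*=a_1(1-a_1)/\beta_1$. If $q_*\ge\frac12$, then
$$\ell Y_k\le\frac{\sqrt2a_1L}{\sigma_k}\cdot\frac{\sqrt{2a_1(1-a_1)}}{1-a_1}\le\frac{2a_1L}{\sqrt{1-a_1}} .$$
If $q_*<\frac12$, take the task supported on coordinates $1$ and $k$ with $q_{11}=q_*$, $q_{kk}=\frac12$ and $q_{1k}=\sqrt{q_*/2}$. Slightly increasing $q_{11}$ keeps it in $\Theta$, and $\nu_s$ has right derivative $\beta_1/a_1$ there. So (5) gives
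$$L\ge\frac{\ell|a_k|\beta_1\sqrt{q_*/2}}{a_1^2(1-a_k)^2},\qquad\text{hence}\qquad \ell Y_k\le\frac{\sqrt2\,a_1^{3/2}L}{\sigma_k^2\sqrt{1-a_1}}\le\frac{2\sqrt2\,a_1L}{\sqrt{1-a_1}} .$$
By (12), $\mathrm{Lip}(K_{\rm unsafe})\le4\sqrt2\,a_1L/\sqrt{1-a_1}\le6aL/\sqrt{1-a}$. ∎

### D.3 Part 2

By Lemma 5, $D=d_1e_1e_1^\top$. If $c_1>0$, then $\phi(z)=c_1|d_1|/|z-a_1|$ has the unique maximizer $z=1$. Lemma 6 gives
$$\delta^{-1}K_{\rm safe}(\delta cc^\top)\,e_1\to-c_1R^{-1}B^\top(I-A)^{-1}c .$$
Choose $i$ with $\ell=|b_i|/r_i$. If $i=1$, taking $c=e_1$ gives $L\ge\ell$.

If $i\ne1$, then $a_i=0$ by Lemma 5. For $c=(e_1\pm e_i)/\sqrt2$, the two matrices $cc^\top$ are at distance $\sqrt2$, and the $i$-th entries of the two limits differ by $\ell$.

In both cases $L\ge\ell/\sqrt2$. Since $\frac54\sqrt2(1+\beta/3)\le2+\beta$, Lemma 4 gives $\Gamma\ge1/(a(2+\beta))$. Assumption (A1) implies $a(2+\beta)<1$. ∎

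### D.4 Part 3

Let $W=\sum_{t\ge0}A^tDD^\top(A^t)^\top$. The Fourier coefficients of $\phi^2$ are $c^\top A^{|j|}Wc$.

Suppose $\phi$ were constant for an open set of unit vectors $c$. Then $AW$ and $A^2W$ would be skew-symmetric. The matrix $A^2W=-AWA^\top$ would also be symmetric, and hence zero. This forces $AD=0$, which is excluded. So Lemma 6 applies to a dense set of $c$, and gives $L\ge\|y_z\|/\|x_z\|$.

Let $u$ be a top right singular vector of $R^{-1}B^\top$, and $v$ a top left singular vector of $D$. Then
$$\|x_z\|\le\frac{\|D\|}{1-a},\qquad\bar\phi\ge\sqrt{c^\top Wc}\ge\|D\|\,|v^\top c|,\qquad\|y_z\|\ge\bar\phi\,\ell\,|u^\top H(z)^*c| .$$
For $T=zA^\top$ and any vector $y$,
$$\|(T-a^2I)y\|^2-a^2\|(I-T)y\|^2=(1-a^2)\big(\|Ty\|^2-a^2\|y\|^2\big)\le0 .$$
Hence $(1-a^2)(I-T)^{-1}-I=(T-a^2I)(I-T)^{-1}$ has norm at most $a$. Since $H(z)^*=z(I-T)^{-1}$, we get $|u^\top H(z)^*c|\ge(|u^\top c|-a)/(1-a^2)$. Altogether,
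$$L\ge\ell\,\frac{(|u^\top c|-a)\,|v^\top c|}{1+a},$$
and by density this holds for every unit vector $c$.

The angle between $u$ and one of $\pm v$ is at most $\pi/2=\arccos\frac45+\arccos\frac35$. So some $c$ has $|u^\top c|\ge\frac45$ and $|v^\top c|\ge\frac35$. With $a<\sqrt2-1$, this gives $L\ge0.16\,\ell$. Lemma 4 then yields $\Gamma\ge1/(a(8+3\beta))$. ∎

## Appendix E. Proof of Theorem 4

We use two facts from O'Donnell (2014, Lemma 3.5 and Section 5.3).

- A nonzero function of degree at most two on the cube is nonzero with probability at least $1/4$.
- For odd $j\le m$, the Fourier weight of the majority function $\mathrm{Maj}_m$ at level $j$ is at least $\frac4{\pi j2^j}\binom{j-1}{(j-1)/2}$.

By $\binom{2i}{i}\ge4^i/\sqrt{4i+2}$, the last quantity is at least $\frac{\sqrt2}\pi j^{-3/2}$.

**Part 1.** By Proposition 1, the safe teacher agrees with a linear map on all the tasks. These span a space of dimension at most $\binom m2+1\le m^2/2$. Once the training tasks span this space, least squares is exact on every task.

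Until then, the space contains a nonzero matrix $Z$ orthogonal to all the training tasks. The function $c\mapsto c^\top Zc$ is nonzero and has degree at most two. So the next task enlarges the span with probability at least $1/4$. By the Chernoff bound, the failure probability is at most
$$\Pr\big[\mathrm{Bin}(4m^2,\tfrac14)<m^2/2\big]\le e^{-m^2/8}.$$

**Part 2.** Put $t=v^\top c$. Since $m$ is odd, $|t|\ge1/m$. By (9), and by (8) with $q=t^2$,
$$K_{\rm unsafe}(cc^\top)=-f(t)\,vc^\top,\qquad f(t)=\frac{\sqrt\beta\,t}{y},\qquad f(t)^2=\frac{a}{y+a}\Big(1-\frac{y_0}y\Big)<1 .$$
In particular $y\ge\sqrt\beta/m$, so $y_0/y=O(m^{-1/2})$. Equation (4) gives $a(\nu-1)^2/\nu\le1-a$, so $y=O(m^{-3/2})$. Hence, uniformly in $v$ and $c$,
$$|f(t)-\mathrm{sign}(t)|=O(m^{-1/2}). \tag{13}$$
Since $\|K_{\rm unsafe}\|_F\le1$, it suffices to lower bound the unnormalized squared error.

Draw $v$ uniformly and condition on the training tasks, which are independent of $v$. Let $\chi_S$ be the parity of the signs in $S$, and let
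$$h_v(c)=\mathrm{sign}(v^\top c)=\sum_S\widehat{\mathrm{Maj}}(S)\,\chi_S(v)\chi_S(c).$$
Let $V_l$ be the span of the $n$ functions $c\mapsto c_l\,\kappa(Q_i,cc^\top)$. It does not depend on $v$. Multiplying entry $(j,l)$ by $-m^2v_jc_l$, which has magnitude $m$, shows that
$$\mathbb E_c\big\|\hat K(cc^\top)+h_v(c)\,vc^\top\big\|_F^2\ge\frac1m\sum_{l=1}^m\mathrm{dist}^2(h_v,V_l), \tag{14}$$
with distances taken in $L^2(\mathcal C)$.

Let $\Pi$ be the orthogonal projection onto $V_l$. Orthonormality of the parities gives
$$\mathbb E_v\,\mathrm{dist}^2(h_v,V_l)=\sum_S\widehat{\mathrm{Maj}}(S)^2\big(1-\|\Pi\chi_S\|^2\big),\qquad\sum_S\|\Pi\chi_S\|^2\le n .$$
Keep only the sets with $k\le|S|<2k$, and let $\omega$ be their total Fourier weight. This range contains $k/2$ odd levels, so $\omega\ge1/(4\pi\sqrt k)$.

Each of these levels has at least $\binom mk$ sets, all with the same coefficient. So each retained squared coefficient is at most $\omega/\binom mk$. Therefore
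$$\mathbb E_v\,\mathrm{dist}^2(h_v,V_l)\ge\omega\Big(1-n\Big/\binom mk\Big)\ge\frac1{8\pi\sqrt k}.$$
By (13), (14) and the triangle inequality in $L^2$, the expected error averaged over $v$ is at least
$$\Big((8\pi\sqrt k)^{-1/2}-O(m^{-1/2})\Big)^2\ge\frac1{30\sqrt k}$$
for large $m$. Some $v$ has expected error at least this average. ∎
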